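# A Short Proof for Observational Auditing of Label Privacy

Claude

*Autonomous unpublished manuscript*

**Abstract.** Observational auditing tests a privacy claim without changing the training data. Its validity rests on a theorem of Kalemaj et al. (2025), which bounds the number of correct guesses of an attacker when counterfactual labels come from a proxy at total variation distance $\tau$ from the truth. We give a short, self-contained analysis of this audit, consisting of Jensen's inequality and one induction. We also show that the theorem, read literally, is false for some parameters with $\tau>0$. We prove it unchanged for $\tau=0$, for binary labels, and for $(\epsilon,\delta)$-privacy with $2\delta\le(e^\epsilon-1)^2$. For arbitrary trade-off functions and labels we prove it under either of two repairs: an additional slack of $\tau$, or a simulator that imputes from the true distribution.

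## 1 Introduction

A privacy audit turns a successful attack into statistical evidence against a claim of differential privacy (DP). In the audit of Kalemaj et al. (2025), the attacker sees a trained model and one label for each record, and guesses whether that label was used in training or drawn from a proxy distribution. A numerical recursion then decides whether so many correct guesses are compatible with the claimed privacy curve. Their main theorem, "Auditing $f$-DP with distribution shift," asserts that this decision is sound.

The recursion is short, but its existing analysis is not. That analysis introduces implicit transforms of the privacy curve, needs their concavity, and averages over permutations. It then unrolls the recursion into two doubly indexed families of functions and proves that they are monotone in each argument. A second induction gives monotonicity in the significance level.

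**Approach and contributions.** We apply the privacy guarantee at one random index, directly to the events "this guess is right" and "this guess is wrong." This removes the transforms and the permutations. We then subtract the numbers computed by the auditor from the true quantities they stand for. Two linear combinations of the differences keep their sign, which removes the unrolling and all the monotonicity arguments.

In this paper we:

- Prove soundness of the audit from the definitions, using no lemma from earlier auditing work (Theorem 4, proved in Appendix A).
- Recover the printed bound in a range that includes every use of it in the experiments of Kalemaj et al., all of which take $\tau=0$ or have binary labels.
- Show by a five-label example that the printed statement cannot be proved in full generality (Section 5). For $(\epsilon,\delta)$-privacy, replacing $\delta$ by $(1+\tau)\delta$ in the audit always repairs it.

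## 2 Background and prior work

Steinke et al. (2023) showed how to audit DP from a single training run. Mahloujifar et al. (2025a) sharpened their analysis using $f$-DP (Dong et al., 2022), and their work is the closest to ours. Algorithm 2, the inequality in Lemma 7 for interventional games, and the plan of comparing the algorithm with the quantities $\alpha_k,\beta_k$ are all due to them. Kalemaj et al. (2025) carried that argument over to the observational game. Cebere et al. (2026) audit without retraining under a different model of distribution shift, and their conditional $f$-DP bound adapts the same proof. Xiang et al. (2025) propose a different tail bound based on order statistics.

Our tools are standard. Choosing a random index is a compressed form of the shuffling argument of Mahloujifar et al. (2025a), and is familiar from the method of exchangeable pairs (Stein, 1986). We also use the stability of $f$-DP under mixtures and the decomposition behind maximal couplings. What we add is the invariant in Lemma 8, the treatment of the shift in Lemma 6, and the counterexample.

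## 3 Preliminaries

A *trade-off function* is a convex, nonincreasing $f\colon[0,1]\to[0,1]$ with $f(s)\le 1-s$. For $s\ge0$ put $\bar f(s)=1-f(\min(1,s))$. Then $\bar f$ is concave and nondecreasing on $[0,\infty)$, and $\bar f(s)\ge\min(1,s)$.

For distributions $\mu,\nu$, write $\mu\approx_f\nu$ if every event $E$ satisfies
$$\mu(E)\le\bar f(\nu(E))\quad\text{and}\quad\nu(E)\le\bar f(\mu(E)).$$
As in Kalemaj et al., $(\epsilon,\delta)$-privacy with $\epsilon\ge0$ corresponds to $f_{\epsilon,\delta}(s)=\max(0,1-e^\epsilon s-\delta)$.

**Definition 1** (Simulation-based privacy; Mahloujifar et al., 2025b). A mechanism $M\colon(\mathcal X\times\mathcal Y)^*\to\mathcal Z$ is *$f$-SIM-DP with respect to* $\mathrm{Sim}$ if $M(D)\approx_f\mathrm{Sim}(D\setminus\{(x,y)\},x)$ for all datasets $D$ and records $(x,y)\in D$.

**Definition 2** (Imputation-based simulator). For a distribution $\mathcal D$ on $\mathcal X\times\mathcal Y$, the simulator $\mathrm{Sim}_{M,\mathcal D}(D,x)$ draws $y'\sim\mathcal D\mid x$ and outputs $M(D\cup\{(x,y')\})$.

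For a trade-off function $G$, let $\bar G^{-1}(t)=\inf\{s\in[0,1]:\bar G(s)\ge t\}$, with $\inf\emptyset=1$. We use only the following property, so any convention for the inverse that has it will do:
$$t<\bar G(s)\ \Longrightarrow\ \bar G^{-1}(t)\le s. \tag{1}$$

## 4 Observational attribute inference

The game involves a data distribution $\mathcal D$, a proxy $\mathcal D'$, and a possibly randomized attacker who makes at most $c'$ guesses, where $1\le c'\le m$.

> **Algorithm 1** (The game; Kalemaj et al., 2025)
> 1. Draw $D^0=((x_i,y_i^0))_{i\in[m]}$ i.i.d. from $\mathcal D$, and let $z\sim M(D^0)$.
> 2. Independently for each $i$, draw $y_i^1\sim\mathcal D'\mid x_i$ and a fair bit $b_i$.
> 3. Given $z$ and $((x_i,y_i^{b_i}))_{i\in[m]}$, the attacker outputs $b'\in\{0,1,\bot\}^m$, where $\bot$ is an abstention.
> 4. Let $C=\sum_i\mathbf 1[b_i'=b_i]$.

> **Algorithm 2** (The test; Mahloujifar et al., 2025a). Input: $(c',c,m,G,\gamma)$, with $0\le c\le c'$.
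> 1. Set $r[c]=\gamma c/m$ and $h[c]=\gamma(c'-c)/m$.
> 2. For $k=c-1,\dots,0$, set $h[k]=\bar G^{-1}(r[k+1])$ and $r[k]=r[k+1]+\frac{k}{c'-k}\,(h[k]-h[k+1])$.
> 3. Return False if $r[0]+h[0]\ge c'/m$, and True otherwise.

**Definition 3** (Soundness). A trade-off function $G$ is *sound* for the game if $\Pr[C\ge c]\le\gamma$ whenever Algorithm 2 returns False on $(c',c,m,G,\gamma)$.

**Guarantees under distribution shift.** Suppose that $\mathrm{TV}(\mathcal D\mid x,\mathcal D'\mid x)\le\tau\le1$ for every $x$ that can occur in the dataset, and let
$$g(s)=f(\min(1,s+\tau)).$$
The statement of Kalemaj et al. is that $g$ is sound whenever $M$ is $f$-SIM-DP with respect to $\mathrm{Sim}_{M,\mathcal D'}$. We prove the following.

**Theorem 4** (Auditing under distribution shift). *If $M$ is $f$-SIM-DP with respect to $\mathrm{Sim}_{M,\mathcal D'}$, then:*

*(a) The function $\max(0,g-\tau)$ is sound. In particular, $g$ is sound when $\tau=0$.*

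*(b) If $|\mathcal Y|=2$, then $g$ is sound.*

*(c) If $f=f_{\epsilon,\delta}$, then $\max(0,g-\tau\kappa)$ is sound, where*
$$\kappa=\frac{\max\big(0,\,2\delta-(e^\epsilon-1)^2\big)}{2e^\epsilon}\le\delta.$$
*In particular, $g$ is sound when $2\delta\le(e^\epsilon-1)^2$.*

*If instead $M$ is $f$-SIM-DP with respect to $\mathrm{Sim}_{M,\mathcal D}$, then:*

*(d) The function $g$ is sound, for every $f$, $\tau$ and $\mathcal Y$.*

**The size of the correction.** In (c) the correction vanishes for all $\epsilon$ when $\delta=0$, and for all $\epsilon\ge0.005$ when $\delta=10^{-5}$.

## 5 A counterexample to the unrestricted statement

**Proposition 5.** *Let $0<\tau<1/6$ and $0<\delta\le1/4$. There is a game with shift $\tau$ in which $M$ is $f_{0,\delta}$-SIM-DP with respect to $\mathrm{Sim}_{M,\mathcal D'}$ and $g$ is not sound.*

*Proof.* Take a single feature value, five labels and four outputs. Let $U=(\frac14,\frac14,\frac14,\frac14)$, $\Delta=(\delta,-\delta,0,0)$ and $\Delta'=(0,0,\delta,-\delta)$. For each label $y$ in its input, $M$ releases an independent sample from the distribution $K_y$ below.

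| $y$ | 1 | 2 | 3 | 4 | 5 |
|---|---|---|---|---|---|
| $\mathcal D(y)$ | $\tau$ | $0$ | $\tau$ | $\frac12-\tau$ | $\frac12-\tau$ |
| $\mathcal D'(y)$ | $0$ | $\tau$ | $\tau$ | $\frac12-\tau$ | $\frac12-\tau$ |
| $K_y$ | $U+\Delta$ | $U-\Delta$ | $U+\Delta$ | $U+\Delta'$ | $U-\Delta'$ |

We have $\mathrm{TV}(\mathcal D,\mathcal D')=\tau$, $\sum_y\mathcal D'(y)K_y=U$, and $\mathrm{TV}(K_y,U)=\delta$ for all $y$. So the hypotheses hold.

Let $m=c'=c=1$. The output has law $R=\sum_y\mathcal D(y)K_y=U+2\tau\Delta$. The attacker's views under $b_1=0$ and $b_1=1$ are at total variation distance
$$\begin{aligned}\tfrac12\sum_y\big\|\mathcal D(y)K_y-\mathcal D'(y)R\big\|_1&=\tau+\tau(1-2\tau)\delta+(1-2\tau)(1+2\tau)\delta\\&=\tau+\delta+\tau\delta(1-6\tau).\end{aligned}$$
The maximum-likelihood guess is therefore correct with probability strictly greater than $\gamma=(1+\tau+\delta)/2$.

However, $\bar g(s)=\min(1,s+\tau+\delta)$. Algorithm 2 computes $r[0]=\gamma$ and $h[0]=\gamma-\tau-\delta$. These sum to $1$, so it returns False. ∎

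For example, at $\tau=0.1$ and $\delta=0.25$ the test certifies $\Pr[C\ge1]\le0.675$, while the true value is $0.68$. The same computation shows that at $\epsilon=0$ the constant $\kappa=\delta$ in Theorem 4(c) cannot be lowered below $\delta(1-6\tau)$.

**Where the earlier proof breaks.** Its single-record lemma uses $y^1$ both as the label imputed by the simulator and as a label shown to the attacker. Definition 1 controls the simulator's output only after averaging over the imputed label.

**Both directions of $\approx_f$ are needed.** The appendix of Kalemaj et al. displays only the inequality that bounds $M$ by the simulator. That inequality alone is insufficient even at $\tau=0$. Publishing a uniform binary label satisfies it with $(\epsilon,\delta)=(\ln2,0)$. With $m=c'=c=1$ the attacker then succeeds with probability $3/4$, yet Algorithm 2 returns False at $\gamma=2/3$.

## 6 Discussion

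Soundness of the audit reduces to one inequality about a single record, namely (2) below. The rest of the proof does not depend on the simulator or on the measure of shift, so another model of shift requires only a new proof of (2).

Our counterexample has $\gamma>1/2$. We have not determined whether the printed statement holds for all $f$ and all label sets once $\gamma\le1/2$. Parts (a) and (d) of Theorem 4 hold at every $\gamma$.

## Appendix A: Auditing $f$-differential privacy

We prove Theorem 4. Let $G$ be the function claimed to be sound in the part under consideration. Extra guesses cannot decrease $C$, so we may assume that the attacker makes exactly $c'$ guesses.

### A.1 One record

Fix the features $x$ of one record, and fix all the other records. Let $P=\mathcal D\mid x$ and $Q=\mathcal D'\mid x$. Let $K_y$ be the law of the output of $M$ when this record has label $y$, and put
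$$R=\int K_y\,P(dy),\qquad S=\int K_y\,Q(dy).$$
The privacy hypothesis says that, for all $y$, we have $K_y\approx_fS$ in parts (a)–(c) and $K_y\approx_fR$ in part (d).

Write $P\otimes K$ for the law of $(y,z)$ when $y\sim P$ and $z\sim K_y$. According as the record's bit is $0$ or $1$, the pair (shown label, output) has law
$$\mu_0=P\otimes K\qquad\text{or}\qquad\mu_1=Q\times R.$$

**Lemma 6.** *For all events $E_0,E_1$,*
$$\frac{\mu_0(E_0)+\mu_1(E_1)}2\le\bar G\Big(\frac{\mu_1(E_0)+\mu_0(E_1)}2\Big). \tag{2}$$

*Proof.* By concavity, (2) follows from $\mu_0\approx_G\mu_1$, which is what we show in (a), (b) and (d). By Jensen's inequality, $\approx_f$ is preserved when both sides are mixed with the same weights, whether or not the mixing variable is recorded. The four parts are independent of one another.

(a) Mixing gives $Q\otimes K\approx_fQ\times S$. These two laws are within total variation $\tau$ of $\mu_0$ and $\mu_1$ respectively. Hence $\mu_a(E)\le\tau+\bar f(\mu_{1-a}(E)+\tau)$ for $a=0,1$.

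(b) Name the labels $0,1$ so that $p=P(1)\ge q=Q(1)$, and let $t=p-q\le\tau$. Expanding both sides shows that $(1-q)R=(1-p)S+tK_1$. So $R$ is a mixture of $S$ and $K_1$ (if $q=1$, then $R=S$), and therefore $K_1\approx_fR$. With $\langle y\rangle$ denoting a point mass,
$$\begin{aligned}\mu_0&=(1-p)\,\langle0\rangle\times K_0+q\,\langle1\rangle\times K_1+t\,\langle1\rangle\times K_1,\\ \mu_1&=(1-p)\,\langle0\rangle\times S+q\,\langle1\rangle\times R+t\,\langle0\rangle\times K_1.\end{aligned}$$
The first two pairs of components are related by $\approx_f$. For the third pair, any two probabilities $s,s'$ satisfy $s\le\bar f(s'+1)$. Jensen's inequality gives $\mu_a(E)\le\bar f(\mu_{1-a}(E)+t)\le\bar g(\mu_{1-a}(E))$.

(c) Let $\lambda=e^\epsilon$ and $d=1-(1-2\delta)/\lambda$. For an event $T\subseteq\mathcal Z$, add the inequalities $\lambda K_{y'}(T)\ge S(T)-\delta$ and $\lambda K_y(T^c)\ge S(T^c)-\delta$ to get $K_y(T)-K_{y'}(T)\le d$.

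Since $\mathrm{TV}(P,Q)\le\tau$, there are distributions $\Lambda,P',Q'$ with $P=(1-\tau)\Lambda+\tau P'$ and $Q=(1-\tau)\Lambda+\tau Q'$. It follows that $\mathrm{TV}(R,S)\le\tau d$, and so
$$K_y(T)\le\lambda R(T)+\delta+\lambda\tau d,\qquad R(T)\le\lambda K_y(T)+\delta+\tau d.$$
Apply these to the sections of $E_0$ and $E_1$ at $y$, and integrate against $(1-\tau)\Lambda$. The remaining mass contributes at most $\tau$, so
$$\begin{aligned}\mu_0(E_0)&\le\lambda\mu_1(E_0)+\tau+(1-\tau)\delta+\lambda\tau d,\\ \mu_1(E_1)&\le\lambda\mu_0(E_1)+\tau+(1-\tau)\delta+\tau d.\end{aligned}$$
The two additive terms average to $\delta+\lambda\tau+\tau\frac{2\delta-(\lambda-1)^2}{2\lambda}$. This gives (2), because $\bar G(s)=\min(1,\lambda s+\delta+\lambda\tau+\tau\kappa)$.

(d) Mixing gives $\mu_0\approx_fP\times R$ and $\mu_1\approx_fQ\otimes K$. The right-hand laws are within total variation $\tau$ of $\mu_1$ and $\mu_0$ respectively. Hence $\mu_a(E)\le\bar f(\mu_{1-a}(E)+\tau)$ for $a=0,1$. ∎

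### A.2 A random index

For $0\le k\le c'$ define
$$\alpha_k=\frac1m\,\mathbb E\big[C\,\mathbf 1[C\ge k]\big],\qquad\beta_k=\frac1m\,\mathbb E\big[(c'-C)\,\mathbf 1[C\ge k]\big].$$

**Lemma 7.** *For $0\le k<c'$ we have $\alpha_{k+1}\le\bar G(\beta_k)$.*

*Proof.* Let $I\in[m]$ be uniform and independent of the game, and let $N$ count the correct guesses at indices other than $I$. There are $C$ correct guesses and $c'-C$ wrong ones, so
$$\alpha_{k+1}=\Pr[b'_I=b_I,\ N\ge k],\qquad\beta_k=\Pr[b'_I=1-b_I,\ N\ge k].$$

Condition on $I$, on $x_I$, on $(x_j,y_j^0,y_j^1,b_j)_{j\ne I}$, and on the attacker's coins. The bit $b_I$ remains fair. The events $E_a=\{b'_I=a,\ N\ge k\}$ now depend only on the pair $(y_I^{b_I},z)$, whose law given $b_I$ is $\mu_{b_I}$. The two probabilities above thus become
$$\tfrac12\big(\mu_0(E_0)+\mu_1(E_1)\big)\qquad\text{and}\qquad\tfrac12\big(\mu_1(E_0)+\mu_0(E_1)\big).$$
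Apply (2), and remove the conditioning by Jensen's inequality. ∎

### A.3 The recursion

The next lemma is the contrapositive of soundness, so it completes the proof of Theorem 4.

**Lemma 8.** *If $\Pr[C\ge c]>\gamma$, then Algorithm 2 returns True on $(c',c,m,G,\gamma)$.*

*Proof.* Put
$$u_k=\alpha_k-r[k],\qquad v_k=\beta_k-h[k],\qquad w_k=(c'-k)u_k-kv_k.$$
We have $(c'-k)(\alpha_k-\alpha_{k+1})=k(\beta_k-\beta_{k+1})$, since both sides equal $k(c'-k)\Pr[C=k]/m$. Step 2 of the algorithm imposes the same relation on $r$ and $h$. Subtracting gives, for $k<c$,
$$w_k=(c'-k)u_{k+1}-kv_{k+1}=w_{k+1}+(u_{k+1}+v_{k+1}). \tag{3}$$

We show for $k=c,c-1,\dots,0$ that
$$w_k\ge0\qquad\text{and}\qquad u_k+v_k>0. \tag{4}$$

For $k=c$ we have $w_c=\frac{c'}m\,\mathbb E[\max(0,C-c)]\ge0$ and $u_c+v_c=\frac{c'}m(\Pr[C\ge c]-\gamma)>0$.

Suppose (4) holds at $k+1$. Then
$$c'u_{k+1}=w_{k+1}+(k+1)(u_{k+1}+v_{k+1})>0.$$
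By Lemma 7, $r[k+1]<\alpha_{k+1}\le\bar G(\beta_k)$. So (1) gives $h[k]\le\beta_k$, that is, $v_k\ge0$. By (3), $w_k>0$, and hence $(c'-k)u_k=w_k+kv_k>0$. This proves (4) at $k$.

At $k=0$, (4) gives $r[0]+h[0]<\alpha_0+\beta_0=c'/m$, so the algorithm returns True. ∎
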